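# A Simple Algorithm for Complete Linkage Clustering in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Krznaric and Levcopoulos that $O(n\log^2 n)$ time and $O(n)$ space suffice for the complete linkage clustering of $n$ points in the Euclidean plane. The algorithm contracts edges in a graph of bounded degree, and one inequality between binomial coefficients bounds the cost of all its distance computations. The same algorithm yields an $\varepsilon$-approximation for planar points in $O(n\log n)$ time, for every fixed $\varepsilon>0$.

## 1. Introduction

Let $S$ be a set of $n\ge2$ distinct points in the plane, and write $|pq|$ for Euclidean distance. The complete linkage (c-link) distance of two disjoint sets is
$$\delta(X,Y)=\max\{|xy| : x\in X,\ y\in Y\}.$$
The c-link method starts from the $n$ singletons and performs $n-1$ merges, each time uniting two clusters whose c-link distance is smallest. Ties may be broken arbitrarily. The task is to compute the resulting hierarchy.

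For arbitrary dissimilarities, this can be done in $O(n^2\log n)$ time [4], and also in quadratic time [6], [12]. Krznaric and Levcopoulos [9] obtained $O(n\log^2 n)$ time and linear space in the Euclidean plane. They later achieved $O(n\log n)$ time in any fixed dimension, exactly for the $L_1$ and $L_\infty$ metrics and approximately for the other $L_t$ metrics [10]. We know of no proof of the exact Euclidean bound other than that of [9].

That proof splits the input along a tree of well-separated subsets, treats each subset in phases, finds nearby clusters with a threaded quadtree, and merges locally closest pairs. Distances are computed from farthest point Voronoi diagrams. A filter suppresses most queries to these diagrams, and the remaining work is charged to two arrays of accounts kept by each point.

We prove the same theorem without the tree, the phases, the quadtree, the filter, or the accounts. Our algorithm always merges a globally closest pair, and it finds candidate pairs from Delaunay edges and paths of length two. It never forgets a distance it has computed, so all distance computations can be paid for by the merges. Like the algorithm of [9], it is deterministic and runs on a real RAM. General position is not assumed.

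Several ingredients come from earlier work. From [9] we take the idea of a packing lemma and of proving it by halving the number of clusters whose enclosing disks have nearby centers. Here that argument is reduced to a geometric series. (An exponentially weighted count with a similar motivation appears in [1] for other linkages.) Also from [9] are the storage of a cluster as a few farthest point Voronoi diagrams and the approximation by extreme points. We maintain the diagrams by binary addition, as in [2] and [15]. Stored distances are updated by the Lance–Williams rule [11], which is also used for graph clustering in [5] and for caching in [16]. Finally, the telescoping of logarithms of binomial coefficients is familiar from the merging of sorted lists (cf. [3]).

Section 2 lists the standard facts we cite and proves the packing lemma. Section 3 gives the algorithm, treating c-link distances as a black box. Section 4 opens the box and completes the proof of the main result, Theorem 4.1. Section 5 treats approximation.

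## 2. Preliminaries

Logarithms are to base 2. A *stage* is a partition of $S$ that occurs in a run of the c-link method. The *level* of a stage with at least two clusters is the smallest c-link distance between two of them. Clearly,
$$\delta(A\cup B,Z)=\max\{\delta(A,Z),\,\delta(B,Z)\}. \tag{1}$$

**Observation 2.1.** *Levels never decrease during a run. Every cluster of a stage is a singleton or has diameter at most the level of the preceding stage.*

*Proof.* The first claim follows from (1). The second follows by induction, since the diameter of $A\cup B$ is the largest of $\delta(A,B)$ and the diameters of $A$ and $B$. □

We use three classical results, and no others from geometry.

**Fact 2.2.**

(a) *In $O(n\log n)$ time and $O(n)$ space one can compute a set $E$ of at most $3n$ pairs of points of $S$ with the following property. For every pair $pq\notin E$ of distinct points of $S$, some $s\in S$ satisfies $|ps|<|pq|$ and $|sq|<|pq|$.*

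(b) *Any $m$ points in the plane can be preprocessed in $O(m\log(m+1))$ time and $O(m)$ space so that a farthest one from a query point is found in $O(\log(m+1))$ time.*

(c) *The smallest disk enclosing a finite planar set of diameter $d$ has radius at most $d/\sqrt3$, and its center lies in the convex hull of the set.*

In (a), $E$ is the set of Delaunay edges [13], [14]. If $pq$ is not such an edge, the closed disk with diameter $pq$ contains a third point of $S$. Part (b) is point location [8] in the farthest point Voronoi diagram [13]. Part (c) is Jung's theorem [7].

**Lemma 2.3.** *Let $c\ge1$. In a stage of level $r$, a disk $D$ of radius $cr$ contains fewer than $1301c^2$ entire clusters.*

*Proof.* Put $r_j=(3/4)^j r$. Let $P_0$ be the given stage, and for $j\ge1$ let $P_j$ be the first stage of the run whose level is at least $r_j$. Then $P_{j+1}$ refines $P_j$. The clusters of $P_j$ are at c-link distance at least $r_j$ from each other, and by Observation 2.1 they have diameter at most $r_j$.

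Let $N_j$ be the number of clusters of $P_j$ inside $D$, and let $s_j$ be the number of these that also belong to $P_{j+1}$. Each of the other $N_j-s_j$ is a union of at least two clusters of $P_{j+1}$, all inside $D$. Hence $N_j\le(s_j+N_{j+1})/2$. Since $N_j\le n$ for all $j$, iterating gives
$$N_0\le\sum_{j\ge0}\frac{s_j}{2^{j+1}}.$$

A cluster counted by $s_j$ has diameter at most $\frac34r_j$. By Fact 2.2(c), it lies in a disk of radius $\frac{\sqrt3}{4}r_j$ centered in $D$. Two such clusters have c-link distance at least $r_j$, so their centers are at least $(1-\frac{\sqrt3}{2})r_j>r_j/8$ apart. The disks of radius $r_j/16$ around the centers are therefore disjoint, and they lie in a disk of radius $cr+r_j/16$. Comparing areas,
$$s_j\le\bigl(16c(4/3)^j+1\bigr)^2\le289c^2(16/9)^j.$$
Thus $N_0\le\frac{289}{2}c^2\sum_{j\ge0}(8/9)^j<1301c^2$. □

## 3. The Algorithm

### 3.1. Linking and Merging

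We maintain a graph $G$ whose vertices are the current clusters. Each edge $XY$ carries the *label* $\delta(X,Y)$. We also maintain a priority queue $Q$ of pairs of points, ordered by length, with repetitions allowed. A pair of points *spans* two clusters if it has one point in each. At the start, the clusters are the singletons, $G$ has no edges, and $Q=E$.

The operation $\mathrm{Link}(X,Y)$ does nothing if $X$ and $Y$ are equal or adjacent. Otherwise it does the following:

- For each neighbor $Z$ of $X$, it inserts into $Q$ an arbitrary pair spanning $Z$ and $Y$.
- For each neighbor $Z$ of $Y$, it inserts into $Q$ an arbitrary pair spanning $Z$ and $X$.
- It computes $\delta(X,Y)$ and adds the edge $XY$.

The algorithm performs *rounds* until one cluster remains. At the start of a round, let $\lambda$ be the smallest length in $Q$ and let $\rho$ be the smallest label in $G$. The minimum of an empty set is $\infty$; we will see that $\lambda$ and $\rho$ are never both infinite. The round is one of the following two steps.

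1. *Probe, if $\lambda\le3\rho$.* Remove a shortest pair from $Q$, and call Link on the clusters containing its two points.
2. *Merge, if $\lambda>3\rho$.* Choose an edge $AB$ with label $\rho$.
   - (a) For every $Z\notin\{A,B\}$ adjacent to $A$ or $B$, call $\mathrm{Link}(A,Z)$ and $\mathrm{Link}(B,Z)$.
   - (b) Contract $AB$ into the cluster $A\cup B$. Each two edges $AZ$ and $BZ$ become one edge, labeled according to (1).

### 3.2. Correctness

The following invariant holds between rounds.

> (∗) If two distinct nonadjacent clusters are spanned by a pair of $E$, or have a common neighbor, then they are spanned by a pair of $Q$.

Indeed, (∗) holds initially. When a pair leaves $Q$, its points end up in equal or adjacent clusters. When Link creates a path of length two, it inserts a pair spanning the ends of that path. Finally, $A$ and $B$ have the same other neighbors at Step 2(b). So every path of length two after the contraction comes from one before it, and (∗) is preserved.

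**Lemma 3.1.** *At the start of every round the clusters form a stage. If its level is $r$, then any two adjacent clusters are spanned by a pair of length at most $3r$.*

*Proof.* We use induction on the rounds. The first round is trivial. Suppose the statement holds at the start of some round. Then $\rho\ge r$, and all clusters have diameter at most $r$.

If $\lambda\le3r$, the round is a probe. If it adds an edge, the removed pair spans the ends of that edge, so the statement remains true.

Suppose that $\lambda>3r$. We claim that any two points $p,q\in S$ with $|pq|\le r$ lie in equal or adjacent clusters. Take a counterexample with $|pq|$ smallest, say $p\in X$ and $q\in Z$. If $pq\notin E$, Fact 2.2(a) gives a point $s$ that is closer than $|pq|$ to both $p$ and $q$. By minimality, the cluster of $s$ is equal or adjacent to each of $X$ and $Z$. As $X$ and $Z$ are distinct and nonadjacent, it is a common neighbor of them. So whether or not $pq\in E$, invariant (∗) gives a pair in $Q$ spanning $X$ and $Z$. Its length is at most $r+|pq|+r\le3r$, contradicting $\lambda>3r$.

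By the claim, every closest pair of clusters is an edge of $G$. Hence $\rho=r$, the round is a merge, and it merges a closest pair. Each edge at $A\cup B$ inherits a short spanning pair from an edge that was at $A$ or $B$ before the round. The other edges are unchanged, and the level does not decrease. □

### 3.3. Counting the Operations

Consider a cluster $X$ at the start of a round, and a point $x\in X$. By Lemma 3.1 and Observation 2.1, every neighbor of $X$ lies in the disk of radius $5r$ around $x$. By Lemma 2.3, the degree of $X$ is therefore less than the constant $\Delta=25\cdot1301$. During a round, all degrees stay below $2\Delta$. The algorithm itself never uses the value of $\Delta$.

Only contractions reduce the number of edges, each by at most $2\Delta$, and $G$ has maximum degree $O(1)$ at all times. Since there are at most $n-1$ contractions, Link adds $O(n)$ edges in total. Each addition inserts $O(1)$ pairs into $Q$, so $Q$ receives $O(n)$ pairs and there are $O(n)$ rounds.

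We keep $Q$ and the labels in balanced search trees, so the bookkeeping for a round takes $O(\log n)$ time. Each cluster has a list of its points, and each point records its cluster. At a merge we rename the points of the smaller cluster, which takes $O(n\log n)$ time overall. We have proved the following.

**Lemma 3.2.** *The algorithm computes a c-link hierarchy of $S$. It asks for $O(n)$ c-link distances, and apart from computing them it uses $O(n\log n)$ time and $O(n)$ space.*

## 4. Computing the Labels

Each cluster is partitioned into *blocks* whose sizes are distinct powers of two, and each block carries the structure of Fact 2.2(b). When two clusters merge, we pool their blocks and proceed as in binary addition. That is, while two blocks have the same size, we replace them by their union and build its structure from scratch.

To compute $\delta(X,Y)$, let $a=|X|$ and $b=|Y|$, where $a\le b$. We query every block of $Y$ of size at least $a$ with every point of $X$. The other blocks of $Y$ contain fewer than $2a$ points altogether. With each of these points we query a temporary structure built for $X$. The largest distance found is $\delta(X,Y)$.

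**Theorem 4.1** (Krznaric and Levcopoulos [9]). *For any $n$ distinct points in the Euclidean plane, a complete linkage hierarchy can be constructed in $O(n\log^2 n)$ time and $O(n)$ space.*

*Proof.* The blocks partition $S$, so they take $O(n)$ space, as does the temporary structure. Whenever the block of a point is rebuilt, its size doubles. Each point thus takes part in at most $\log n$ rebuildings, at a cost of $O(\log n)$ each. Maintaining the blocks therefore takes $O(n\log^2 n)$ time.

By Lemma 3.2, it remains to bound the time for the distance computations. Define the *weight* of two disjoint sets by
$$w(X,Y)=\log\binom{|X|+|Y|}{|X|}.$$

**Lemma 4.2.** *Computing $\delta(X,Y)$ takes $O(w(X,Y)\log n)$ time.*

*Proof.* With $a\le b$ as above, at most $1+\log(b/a)$ blocks of $Y$ have size at least $a$. So the time is $O(a(1+\log(b/a))\log n)$. On the other hand,
$$w(X,Y)\ge a\log\frac{a+b}{a}\ge a\max\{1,\log(b/a)\}. \qquad\square$$

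**Lemma 4.3.** *The edges added by Link have total weight at most $2\Delta\log n!$, each edge being weighed when it is added.*

*Proof.* Let $W$ be the total weight of the edges currently in $G$. It is zero at the beginning and at the end. Link increases $W$ by the weight of the edge it adds, and otherwise $W$ changes only at Step 2(b). So it suffices to bound the total decrease at contractions.

For disjoint sets $A$, $B$, and $Z$,
$$
\begin{aligned}
w(A,B)+w(A\cup B,Z)&=\log\frac{(|A|+|B|+|Z|)!}{|A|!\,|B|!\,|Z|!}\\
&=w(A,Z)+w(B,A\cup Z)\\
&\ge w(A,Z)+w(B,Z).
\end{aligned}
$$
Hence replacing $AZ$ and $BZ$ by one edge decreases $W$ by at most $w(A,B)$. Removing $AB$ decreases it by exactly $w(A,B)$. As $A$ has degree less than $2\Delta$, the whole contraction decreases $W$ by at most $2\Delta\,w(A,B)$.

Finally, merging $A$ and $B$ increases $\sum_C\log(|C|!)$, taken over the current clusters $C$, by exactly $w(A,B)$. This sum goes from $0$ to $\log n!$. So the values $w(A,B)$ of all the merges add up to $\log n!$. □

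Distances are computed only when Link adds an edge. By Lemmas 4.2 and 4.3, they take $O(\log n!\cdot\log n)=O(n\log^2 n)$ time in total. This proves the theorem. □

## 5. Approximating the Labels

Following [9], we call a hierarchy an *$\varepsilon$-approximation* if it arises from a sequence of merges in which each merged pair has c-link distance at most $1+\varepsilon$ times the current minimum.

Let $0<\varepsilon\le1$, and let $k$ be the smallest even integer with $k\ge\max\{8,\pi/\sqrt\varepsilon\}$. Take $k$ equally spaced unit vectors $u_1,\dots,u_k$, and put $\gamma=1/\cos(\pi/k)$. These depend only on $\varepsilon$, and we regard them as given. Since $\cos(\pi/k)\ge1-\varepsilon/2$, we have $\gamma\le1+\varepsilon$.

The norm $\|v\|=\gamma\max_i\langle u_i,v\rangle$ lies between the Euclidean norm and $\gamma$ times the Euclidean norm. Its c-link distance $\delta_k$ therefore satisfies $\delta\le\delta_k\le\gamma\delta$. Moreover,
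$$\delta_k(X,Y)=\gamma\max_i\Bigl(\max_{x\in X}\langle u_i,x\rangle+\max_{y\in Y}\langle-u_i,y\rangle\Bigr).$$
So if every cluster stores its $k$ directional maxima in place of blocks, then computing $\delta_k$ and merging two clusters each take $O(k)$ time.

Run the algorithm of Section 3 with labels $\delta_k$, keeping Euclidean lengths in $Q$. Stages and levels now refer to $\delta_k$. Equation (1) holds for $\delta_k$. Observation 2.1 holds for diameters in the new norm, and hence for Euclidean diameters. A closest pair of clusters at level $r$ is still spanned by a pair of Euclidean length at most $r$. Thus the proof of Lemma 3.1 is unchanged.

In the proof of Lemma 2.3, the centers are now at least $(\cos\frac\pi8-\frac{\sqrt3}2)r_j>r_j/20$ apart. This only replaces 1301 by another absolute constant, so Lemma 3.2 holds for $\delta_k$ as well.

If $P$ is the pair merged in some round and $P'$ is any pair of current clusters, then
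$$\delta(P)\le\delta_k(P)\le\delta_k(P')\le(1+\varepsilon)\delta(P').$$
This gives the following result.

**Theorem 5.1.** *For $0<\varepsilon\le1$ and any $n$ distinct points in the Euclidean plane, an $\varepsilon$-approximation of a complete linkage hierarchy can be constructed in $O(n\log n+n/\sqrt\varepsilon)$ time.*

For fixed $\varepsilon$, this is the $O(n\log n)$ bound of [9]. That paper also proves a finer bound for approximation, $O(n\log^2(1/\varepsilon))$ when the Voronoi diagram is given, which we do not reprove here.

## 6. Final Remarks

The exact algorithm produces the merges in the order of the c-link method. Whenever it merges, all closest pairs are edges of $G$, so it places no restriction on how ties are broken.

The second logarithm in Theorem 4.1 comes only from the farthest point structures. They are built for $O(n\log n)$ points in total and queried $O(n\log n)$ times, at logarithmic cost per point and per query. Everything else takes $O(n\log n)$ time. We leave open whether the exact Euclidean hierarchy can be computed within that bound.
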